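# Integrating Many Probability Constraints into Bayesian Nets: Oscillation of E-IPFP and a Convergent Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies E-IPFP, which fits a finite Bayesian network (BN) to marginal constraints, when several constraints are present. The algorithm can oscillate forever on two constraints that are consistent with each other and with the BN structure. We repair it by delaying the $t$-th structural step until the constraints hold within $t^{-3}$. If the constraints have a common solution within the support of the given BN, the fitted distributions then converge at a polynomial rate, even when the limit has zeros or the constraints conflict with the structure. With any positive damping of the structural step, all probability tables converge too.

## 1 CONVERGENCE WITH MANY CONSTRAINTS

Consider a BN $G=(G_S,G_P)$ on finite-valued variables $x=(x_1,\dots,x_n)$, with structure $G_S$ and conditional probability tables (CPTs) $G_P$. A *row* $r$ consists of a node and a configuration of its parents. An *entry* $e\in r$ also specifies the value of the node. For a joint probability distribution (JPD) $S$, let $S(r)$ and $S(e)$ be the probabilities of these events. CPTs $\theta=(\theta_e)$ define the JPD $P_\theta(x)$, the product of the $n$ entries selected by $x$. The given BN has CPTs $\theta_0$ and JPD $P_0$.

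Given marginals $R=\{R_1(y^1),\dots,R_m(y^m)\}$ with $y^j\subseteq x$, the task posed in [1,2] is to find a BN that

C1: satisfies every constraint in $R$;

C2: has structure $G_S$;

C3: is, subject to these, closest to $P_0$.

Write the constraints as $AS=b$, where the 0/1 matrix $A$ lists the $m$ marginals of $S$. Let $\mathbf P_R$ be the set of JPDs satisfying them. We write $I$ for the I-divergence, $\|\cdot\|$ for the $\ell_1$ norm, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. In this section we assume only the condition under which ordinary iterative proportional fitting (IPFP) converges [3]:

$$F_0:=\inf_{S\in\mathbf P_R}I(S\|P_0)<\infty. \tag{1}$$

E-IPFP [2] alternates one IPFP sweep through $R$ with an extraction of CPTs. Peng and Zhang [1] proved that, for one constraint, the divergence across the fitting step never increases. They inferred convergence for all $m$ by merging $R$ into a composite constraint. Two difficulties remain. Monotone divergences do not by themselves make the JPDs converge. Also, the composite constraint represents infinitely many sweeps rather than one, and it depends on the current JPD. Section 2 shows that the conclusion is in fact false for $m=2$.

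The following variant has a tolerance $\tau\in(0,1]$ and an optional damping $\lambda\in[0,1]$. Its extraction rule is

$$U(S,\theta)_e=\frac{S(e)+\lambda\theta_e}{S(r)+\lambda}\qquad(e\in r), \tag{2}$$

where a row with zero denominator is left unchanged.

E-IPFP-TOL($G,R,\tau,\lambda$) {

1. $\theta_0=G_P$; $P_0=P_{\theta_0}$;
2. for rounds $t=1,2,\dots$ {

   2.1. $Q=P_{t-1}$;

   2.2. repeat the sweep { for $j=1,\dots,m$: $Q(x)=Q(x)R_j(y^j)/Q(y^j)$, with $0/0=0$ } until $\|AQ-b\|\le\varepsilon_t:=\tau t^{-3}$;

   2.3. $Q_t=Q$; $\theta_t=U(Q_t,\theta_{t-1})$; $P_t=P_{\theta_t}$; } }

For $m=1$ and $\lambda=0$ this is E-IPFP itself, since one sweep always passes the test.

With exact fitting and $\lambda=0$, the procedure is alternating I-divergence minimization [4], and for one constraint it is the EM algorithm [5]. Inexact fitting steps are studied in [6]. Three works on convergence of iterates are closest to ours.

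- Noll [7] treats exact alternating Bregman projections between nonconvex sets, including disjoint ones. As we understand it, his analysis relies on interiority hypotheses.
- Chen and So [8] allow boundary limits for entropic gradient steps on a polyhedron, for continuously differentiable subanalytic objectives.
- Salek and Hayashi [9] prove finite length in the distance $h$ for a difference of entropies on a simplex, under a positivity assumption that bounds the gradient.

Here the gradient $\log(S/P_\theta)$ can be unbounded, the limit can lie on the boundary, and no projection need be exact. We use square-root scaling as in [8,9] and the Łojasiewicz method as in [10], whose proximal terms also suggest the damping. The main new ingredient is Lemma 3, a power-type Łojasiewicz inequality for the I-divergence that holds up to the boundary.

**Theorem 1.** *Assume (1). There are $\delta>0$ and a finite set $V$, depending only on $G_S$ and $R$, such that every run of E-IPFP-TOL has the following properties.*

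*(a) Round $t$ ends after $O(t^6)$ sweeps. The JPDs $Q_t$ converge to some $S^*\in\mathbf P_R$, and for some $g\in V$,*

$$\sum_{s\ge t}h(Q_s,Q_{s+1})=O(t^{-\delta}),\qquad I(Q_t\|P_t)=g+O(t^{-1-2\delta}).$$

*(b) If $\lambda>0$, all CPTs converge at rate $O(t^{-\delta})$. If $\lambda=0$, this holds for every row with $S^*(r)>0$.*

*(c) For every limit point $\theta^*$ of $(\theta_t)$, the JPD $S^*$ is the I-projection of $P_{\theta^*}$ on $\mathbf P_R$. Moreover $S^*(e)=S^*(r)\theta^*_e$ for all $e\in r$, and $I(S^*\|P_{\theta^*})=g$.*

*(d) If $g=0$, the sequence of all JPDs computed converges to $S^*$, which meets C1 and C2. There is $\gamma>0$, depending only on $G_S,R,\lambda$, such that $g=0$ whenever $F_0\le\gamma$ and $\tau\le\gamma$.*

Below, $C$ denotes constants depending only on $G_S,R,\lambda$. Constants in $O(\cdot)$ may depend on the run. We use the standard bounds $I(p\|q)\ge\frac12\|p-q\|^2$, $I(p\|q)\ge h(p,q)^2$ and $h(p,q)^2\le\|p-q\|$, together with four known facts.

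**F1** [3]. If $I(\cdot\|P)$ is finite somewhere on a closed convex set of JPDs, it has a unique minimizer $Q$ there, the I-projection. Every $S$ in the set satisfies $I(S\|P)\ge I(S\|Q)+I(Q\|P)$.

**F2** [12]. A *circuit* of the integer matrix $A$ is a nonzero $v\in\ker A$ with minimal support and coprime integer coordinates. There are finitely many. Every $z\in\ker A$ is a positive combination $\sum c_vv$ of circuits having the sign of $z$ on their supports. In particular, $c_v\le|z(x)|$ for $x\in\operatorname{supp}v$.

**F3** [13]. If a polytope contains a solution of a given linear system, the distance from any of its points to the solutions inside it is at most a constant times the residual.

**F4** [14,15]. Let $f$ be a continuous semialgebraic function on a compact semialgebraic set. There is a semialgebraic homeomorphism $\psi$ from a finite simplicial complex onto the set such that $f\circ\psi$ is affine on each simplex. Continuous semialgebraic maps on compact sets are Hölder. In a semialgebraic family of paths, removing a uniformly bounded number of points splits each path into open $C^1$ arcs on which every coordinate is constant or strictly monotone.

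Call $Q$ a *fit* of $P$ if $I(Q\|P)<\infty$ and $Q$ is the I-projection of $P$ on $\{S:AS=AQ\}$. Part (i) of the first lemma is classical [3]. Part (ii) adapts a sign-pattern argument known from weighted least squares [16].

**Lemma 1.** *(i) $Q_t$ is a fit of $P_{t-1}$, and (1) holds with $P_t$ in place of $P_0$. For every $S\in\mathbf P_R$, round $t$ has at most $1+2m^3I(S\|P_{t-1})/\varepsilon_t^2$ sweeps.*

*(ii) Any two fits $Q,Q'$ of the same $P$ satisfy $\|Q-Q'\|\le C\|AQ-AQ'\|$, with $C$ independent of $P$.*

**Proof.** (i) Let $S\in\mathbf P_R$ and $I(S\|Q)<\infty$. The step for $R_j$ produces a JPD $Q^+$ with

$$I(S\|Q)-I(S\|Q^+)=I(Q^+\|Q)\ge\tfrac12\|Q^+-Q\|^2. \tag{3}$$

Each constraint holds exactly at some moment of a sweep. So a sweep that fails the test has total movement above $\varepsilon_t/m$, and it lowers $I(S\|Q)$ by at least $\varepsilon_t^2/(2m^3)$. This bounds the number of sweeps. By (2), $P_t(x)\ge(Q_t(x)/2)^n$, so $I(S\|P_t)$ stays finite.

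Next, $Q_t=P_{t-1}\prod_j\phi_j(y^j)$ for some $\phi_j\ge0$, and $\phi_j(y^j)>0$ wherever $Q_t(y^j)>0$. Hence $AS=AQ_t$ implies $I(S\|P_{t-1})=I(S\|Q_t)+I(Q_t\|P_{t-1})$. Thus $Q_t$ is a fit.

(ii) Put $z=Q-Q'$. Consider the closed cone of vectors $v$ with $v(x)z(x)\ge0$ for all $x$ and $v(x)=0$ wherever $z(x)=0$. Suppose it contains a nonzero $v\in\ker A$. For small $s>0$, the JPDs $Q-sv$ and $Q'+sv$ have the same images under $A$ as $Q$ and $Q'$. On $\operatorname{supp}v$, the two values at each $x$ have moved closer together while keeping their sum. By strict convexity of $q\mapsto q\log(q/P(x))$, the sum of the two divergences has decreased, which is impossible for fits.

So $\|Av\|$ has a positive minimum on the unit vectors of the cone. The cone contains $z$, and there are only finitely many such cones. □

The pairs $w_t=(Q_t,\theta_t)$, and indeed all pairs $(S,U(S,\theta))$, lie in the polytope

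$$K=\{(S,\theta):S\text{ a JPD},\ \theta\text{ CPTs},\ S(e)\le2\theta_e\text{ for all }e\}.$$

Put

$$\Phi(S,\theta)=I(S\|P_\theta)=\sum_xS(x)\log S(x)-\sum_eS(e)\log\theta_e .$$

We measure stationarity along circuits, which avoids Lagrange multipliers. For a circuit $v$ and an entry $e\in r$, define on $K$

$$\mu_v=\min_{x\in\operatorname{supp}v}S(x),\qquad L_v=\sum_{x\in\operatorname{supp}v}v(x)\log\frac{S(x)}{P_\theta(x)},$$

$$\sigma_v=\sqrt{\mu_v}\,|\tanh L_v|,\qquad \sigma_e=\sqrt{\theta_e}\,\Big|\frac{S(e)}{\theta_e}-S(r)\Big|.$$

Set $\sigma_v=0$ if $\mu_v=0$, and $\sigma_e=0$ if $\theta_e=0$. Let $\sigma$ be the maximum of all $\sigma_v$ and $\sigma_e$. Since $v$ is integral, $\exp L_v$ and $\tanh L_v$ are rational functions of $(S,\theta)$. Thus $\sigma$ is semialgebraic, although $\Phi$ is not.

**Lemma 2.** *On $K$, $\Phi$ is Hölder with exponent $3/4$ and $\sigma$ is Hölder with exponent $1/2$. The map $S\mapsto\Phi(S,U(S,\theta))$ is Hölder with exponent $3/4$, uniformly in $\theta$.*

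**Proof.** Each term of $\Phi$ has the form $\pm s\log p$ with $0\le s\le2p$ and $p\le1$. Take two such points $(s,p),(s',p')$ at distance $\rho\le1/3$, with $p\le p'$. If $p'\le\rho$, both values have modulus at most $2\rho\log(1/\rho)$. Otherwise they differ by at most

$$s\log(p'/p)+|s-s'|\log(1/p')\le2\rho+\rho\log(1/\rho).$$

This proves the claim for $\Phi$.

Each $\sigma_v$ and $\sigma_e$ has the form $\sqrt\mu\,|f|$, where $\mu\ge0$ is concave and Lipschitz. Where $\mu>0$, the inequalities defining $K$ give $|f|\le2$ and $\|\nabla f\|\le C/\mu$. Take $w,w'\in K$ at distance $\rho$, with $\mu(w)\le\mu(w')$. If $\mu(w)\le\rho$, both values are at most $C\sqrt\rho$. Otherwise $\mu\ge\mu(w)>\rho$ on the segment joining the points, and the values differ by at most $C\sqrt\rho+C\rho/\sqrt{\mu(w)}\le C\sqrt\rho$.

For $\lambda>0$, the last claim holds because $U$ is uniformly Lipschitz in $S$. For $\lambda=0$, the map equals $\sum_xS(x)\log S(x)-\sum_eS(e)\log S(e)+\sum_rS(r)\log S(r)$, and the first estimate applies to each term. □

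The next proof integrates along semialgebraic paths, in the spirit of Kurdyka [17].

**Lemma 3.** *There are a finite set $V\subset[0,\infty)$ and $\beta\in(0,1/9]$, depending only on $G_S$ and $R$, such that for all $w=(S,\theta)\in K$,*

$$\operatorname{dist}(\Phi(w),V)\le C\big(\sigma(w)+\|AS-b\|^{1/2}\big)^{1+\beta}. \tag{4}$$

**Proof.** We first work on $K_R=\{(S,\theta)\in K:AS=b\}$.

*Step 1: a derivative bound.* On $K$ we have $(S(x)/2)^n\le P_\theta(x)\le1$. If $\mu_v>0$, this gives $1+|L_v|\le C(1+\log(1/\mu_v))\le C\mu_v^{-1/4}$. The elementary inequality $|L|\le(1+|L|)|\tanh L|$ then yields

$$|L_v|\le C\sigma\mu_v^{-3/4}. \tag{5}$$

Consider an open $C^1$ arc in $K_R$ on which each coordinate is either always positive or identically zero. Since $\sum_x\dot S(x)=0$ and $\sum_{e\in r}\dot\theta_e=0$,

$$\dot\Phi=\sum_x\dot S(x)\log\frac{S(x)}{P_\theta(x)}-\sum_r\sum_{e\in r}\dot\theta_e\Big(\frac{S(e)}{\theta_e}-S(r)\Big),$$

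where the sums run over positive coordinates.

Decompose $\dot S\in\ker A$ by F2. The circuits that occur have $\mu_v>0$, and the first sum becomes $\sum c_vL_v$. If $x$ attains $\mu_v$, then (5) gives $c_v|L_v|\le C\sigma S(x)^{-3/4}|\dot S(x)|$. Each term of the second sum has modulus at most $\sigma\theta_e^{-1/2}|\dot\theta_e|\le\sigma\theta_e^{-3/4}|\dot\theta_e|$. Therefore

$$|\dot\Phi|\le C\sigma\Big(\sum_x\Big|\frac{d}{ds}S(x)^{1/4}\Big|+\sum_e\Big|\frac{d}{ds}\theta_e^{1/4}\Big|\Big). \tag{6}$$

*Step 2: integration.* Apply F4 to $\sigma$ on $K_R$, and let $\kappa>0$ be a Hölder exponent of $\psi$. For $\xi,\xi'$ in a common closed simplex, consider the path $s\mapsto\psi((1-s)\xi+s\xi')$. Its diameter is at most $C\|\xi-\xi'\|^\kappa$, and $\sigma$ is affine in $s$ along it.

These paths form a semialgebraic family. So each splits into a bounded number of arcs as in F4, and (6) applies on every arc. By monotonicity, the fourth root of each coordinate has total variation at most $C\|\xi-\xi'\|^{\kappa/4}$ on each arc. As $\Phi$ is continuous,

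$$|\Phi(\psi\xi)-\Phi(\psi\xi')|\le C\max\{\sigma(\psi\xi),\sigma(\psi\xi')\}\,\|\xi-\xi'\|^{\kappa/4}. \tag{7}$$

The zero set of $\sigma\circ\psi$ is a finite union of closed simplices. By (7), $\Phi\circ\psi$ is constant on each. Let $V$ consist of these constants and $0$, and put $\beta=\min\{\kappa/4,1/9\}$.

*Step 3: the inequality.* If $\sigma$ vanishes on $K_R$, then (4) holds there. Otherwise let $\sigma_0$ be the least positive value of $\sigma\circ\psi$ at a vertex. For $\sigma(w)\ge\sigma_0$, (4) follows from the boundedness of $\Phi$.

Suppose $w=\psi\xi$ and $\sigma(w)<\sigma_0$. The vertices with positive value carry total barycentric weight at most $\sigma(w)/\sigma_0<1$ in $\xi$. Deleting these weights and renormalizing gives $\xi'$ with $\sigma(\psi\xi')=0$ and $\|\xi-\xi'\|\le C\sigma(w)$. Now (7) proves (4) on $K_R$.

Finally, let $w\in K$ have residual $\varepsilon=\|AS-b\|$. By F3, some point of $K_R$ lies within $C\varepsilon$ of $w$. Passing to it changes $\sigma$ by at most $C\varepsilon^{1/2}$ and $\Phi$ by at most $C\varepsilon^{3/4}$, by Lemma 2. Since $\varepsilon$ is bounded and $3/4\ge(1+\beta)/2$, (4) follows. □

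Put $\Phi_t=\Phi(w_t)$, and define $d_t\ge0$ by $d_t^2=h(Q_t,Q_{t+1})^2+\lambda h(\theta_t,\theta_{t+1})^2$.

**Lemma 4.** *We have $\Phi_1\le F_0+C\tau^{3/4}$, and*

$$\Phi_{t+1}\le\Phi_t-\tfrac12d_t^2+C\varepsilon_t^{3/4}\qquad(t\ge1), \tag{8}$$

$$\sigma(w_t)\le C(d_{t-1}+d_t)\qquad(t\ge2). \tag{9}$$

**Proof.** Let $I(S\|P_\theta)<\infty$ and $\theta'=U(S,\theta)$. By (2),

$$S(e)=(S(r)+\lambda)\theta'_e-\lambda\theta_e. \tag{10}$$

Substituting this into $\sum_eS(e)\log(\theta'_e/\theta_e)$ gives

$$\Phi(S,\theta)-\Phi(S,\theta')=\sum_r\big[(S(r)+\lambda)I(\theta'_r\|\theta_r)+\lambda I(\theta_r\|\theta'_r)\big]. \tag{11}$$

For $\lambda=0$ the last term is omitted, and (11) is the familiar exact form of the inequality $\Delta\ge0$ in [1, Theorem 1].

Let $\tilde Q$ be the I-projection of $P_t$ on $\{S:AS=AQ_t\}$, and let $\tilde\theta=U(\tilde Q,\theta_t)$. By F1 and (11),

$$\Phi(\tilde Q,\tilde\theta)\le\Phi_t-h(Q_t,\tilde Q)^2-\lambda h(\theta_t,\tilde\theta)^2 .$$

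Both $\tilde Q$ and $Q_{t+1}$ are fits of $P_t$. Lemma 1(ii) gives $\|\tilde Q-Q_{t+1}\|\le C\varepsilon_t$, and hence $\lambda\|\tilde\theta-\theta_{t+1}\|\le C\varepsilon_t$. So

$$d_t^2\le2h(Q_t,\tilde Q)^2+2\lambda h(\theta_t,\tilde\theta)^2+C\varepsilon_t .$$

Lemma 2 gives $\Phi_{t+1}\le\Phi(\tilde Q,\tilde\theta)+C\varepsilon_t^{3/4}$, and (8) follows. The same comparison, with $\tilde Q$ the I-projection of $P_0$ on $\mathbf P_R$, bounds $\Phi_1$.

For (9) we bound each term of $\sigma(w_t)$.

*Case 1: a circuit $v$.* Write $\eta=h(Q_t,Q_{t+1})$. If $\sqrt{\mu_v}\le2\eta$, then $\sigma_v\le2\eta$. Otherwise, on $\operatorname{supp}v$,

$$\big|\sqrt{Q_{t+1}/Q_t}-1\big|\le\eta/\sqrt{\mu_v}<\tfrac12 .$$

Thus $Q_{t+1}>0$ and $|\log(Q_t/Q_{t+1})|\le4\eta/\sqrt{\mu_v}$ there. The fit $Q_{t+1}$ can be perturbed in both directions $\pm v$, so its optimality gives $\sum_xv(x)\log(Q_{t+1}(x)/P_t(x))=0$. Hence $L_v=\sum_xv(x)\log(Q_t(x)/Q_{t+1}(x))$, and $\sigma_v\le\sqrt{\mu_v}|L_v|\le4\|v\|\eta$. In both situations $\sigma_v\le Cd_t$.

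*Case 2: an entry $e$.* Write $p=\theta_{t-1,e}$ and $p'=\theta_{t,e}$. We may assume $p'>0$. By (10), $\sigma_e=\lambda|p'-p|/\sqrt{p'}$, which vanishes if $\lambda=0$. Let $\lambda>0$. If $p\le4p'$, then $\sigma_e\le3|\sqrt{p'}-\sqrt p|$. If $p>4p'$, the definition of $\sigma_e$ gives $\sigma_e\le2\sqrt{p'}\le2|\sqrt{p'}-\sqrt p|$. Thus $\sigma_e\le Cd_{t-1}$. □

**Proof of Theorem 1.** We absorb the future errors into the energy, as is done for perturbed gradient flows in [11]. With $C$ from (8), let

$$E_t=\Phi_t+(C+1)\sum_{s\ge t}s^{-9/4}.$$

Then $E_t-E_{t+1}\ge\frac12d_t^2+t^{-9/4}$. So $E_t$ decreases to some $g\ge0$, and $\Phi_t\to g$. Put $a_t=E_t-g>0$ and $D_t=(a_{t-1}-a_{t+1})^{1/2}$. Then $D_t\to0$ and

$$D_t^2\ge\tfrac12(d_{t-1}^2+d_t^2)+t^{-9/4}.$$

By (9), $\sigma(w_t)+\varepsilon_t^{1/2}\le CD_t$. Lemma 3 now shows that $g\in V$. Since $V$ is finite, it also gives $|\Phi_t-g|\le CD_t^{1+\beta}$ for large $t$. Furthermore, $E_t-\Phi_t\le Ct^{-5/4}\le CD_t^{10/9}$. As $\beta\le1/9$, we obtain $a_{t+1}\le a_t\le CD_t^{1+\beta}$ for large $t$. That is, for some $c>0$,

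$$a_{t-1}-a_{t+1}\ge c\,a_{t+1}^{\,q},\qquad q=\frac2{1+\beta}>1 .$$

If $a_{t-1}\le2a_{t+1}$, the mean value theorem gives $a_{t+1}^{1-q}-a_{t-1}^{1-q}\ge(q-1)c2^{-q}$. Otherwise this difference is at least $(2^{q-1}-1)a_1^{1-q}$. So $a_t^{1-q}$ grows at least linearly, and

$$a_t=O(t^{-1-2\delta}),\qquad\delta=\frac{\beta}{1-\beta}\le\frac18 .$$

This gives the stated rate for $\Phi_t$. By Cauchy–Schwarz, $\sum_{s=t}^{2t-1}d_s\le(2ta_t)^{1/2}=O(t^{-\delta})$. Summing over dyadic blocks yields

$$\sum_{s\ge t}d_s=O(t^{-\delta}).$$

Thus $Q_t$ converges at this rate to some $S^*$, and $S^*\in\mathbf P_R$ because $\varepsilon_t\to0$. For $\lambda>0$ the same bound controls $\theta_t$. For $\lambda=0$ and $S^*(r)>0$, use $\theta_{t,e}=Q_t(e)/Q_t(r)$. This proves (b), and all of (a) except the sweep count.

Let $\theta_t\to\theta^*$ along a subsequence. Continuity of $\Phi$ on $K$ gives $I(S^*\|P_{\theta^*})=g$. Since $\lambda(\theta_t-\theta_{t-1})\to0$, (10) gives $S^*(e)=S^*(r)\theta_e^*$. Let $S_t$ be the I-projection of $P_t$ on $\mathbf P_R$. By Lemma 1(ii), $\|S_t-Q_{t+1}\|\to0$, so $S_t\to S^*$. For any $S\in\mathbf P_R$ with $I(S\|P_{\theta^*})<\infty$, lower semicontinuity along the subsequence gives

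$$I(S^*\|P_{\theta^*})\le\liminf I(S_t\|P_t)\le\lim I(S\|P_t)=I(S\|P_{\theta^*}).$$

This proves (c).

Every limit point $\theta^*$ gives the same finite value $g$, so $I(S^*\|P_t)\to g$ along the whole sequence. Lemma 1(i) with $S=S^*$ now gives the $O(t^6)$ sweep count.

By (3), every JPD $Q$ computed in Step 2.2 of round $t+1$ satisfies $I(S^*\|Q)\le I(S^*\|P_t)$. If $g=0$, all computed JPDs therefore converge to $S^*=P_{\theta^*}$. Finally, Lemma 4 gives $g\le F_0+C\tau^{3/4}$. Choosing $\gamma$ with $\gamma+C\gamma^{3/4}$ below every positive element of $V$ proves (d). □

## 2 BOUNDED NUMBERS OF SWEEPS

The test in Step 2.2 cannot be replaced by a fixed number of sweeps. In the next theorem, $N=1$ is the original E-IPFP.

**Theorem 2.** *For every $N\ge1$ there are a BN with $60N+35$ nodes and two strictly positive single-variable constraints with the following properties.*

*(a) Some BN with the same structure and the same zero CPT entries satisfies both constraints. In particular, (1) holds.*

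*(b) Suppose each round makes between $1$ and $N$ sweeps and then extracts CPTs with $\lambda=0$. Then there is a root $u$ with $P_t(u=1)\ge0.63$ for all even $t$ and $P_t(u=1)\le0.37$ for all odd $t$.*

**Proof.** Put $k=20N+11$. Take $3k$ roots with values in $\{-1,0,1\}$, divided into three blocks of size $k$. Two further nodes, $y\in\{-1,0,1\}$ and $z\in\{0,1,2,3\}$, have all the roots as parents. Their CPTs are deterministic except at one configuration:

| Configuration of the roots | $(y,z)$ |
|---|---|
| $B_\pm$: all roots equal $\pm1$ | $(\pm1,0)$ |
| $W^l_\pm$ $(l=1,2,3)$: block $l$ equals $\mp1$, all other roots equal $\pm1$ | $(\pm1,l)$ |
| $Z$: all roots equal $0$ | arbitrary positive rows |
| any other | $(0,0)$ |

The constraints are $R_1(y)=(\frac13,\frac13,\frac13)$ and $R_2(z)=(0.04,0.32,0.32,0.32)$.

(a) Choose positive root tables with $P(Z)>0.96$. Give $y$ the row $(R_1(y)-P(y,\text{not }Z))/P(Z)$ at $Z$, and do likewise for $z$. Both rows are positive, and both constraints hold.

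(b) Call a network of the above form *of type $+$* if all its root tables are positive, with $P(u=1)\ge0.63$ and $P(u=-1)\ge0.31$. Define type $-$ by exchanging signs. Start from any network of type $+$. By symmetry, it suffices to show that one round turns type $+$ into type $-$. All fitting factors are positive, so a round preserves the deterministic rows and the positivity of all other rows.

Let $P$ be of type $+$, and let $o_l$ be the product of $P(u=1)/P(u=-1)$ over block $l$. Each factor lies between $0.63/0.37$ and $0.69/0.31$, so $1.7^k\le o_l\le2.3^k$. With $c=P(B_-)$,

$$P(W_-^l)=c\,o_l,\qquad P(W_+^l)=P(B_+)/o_l,\qquad P(Z)\le c\,(0.06/0.31)^{3k}\le c\,1.7^{-k}.$$

Consequently $P(y=-1)\le5c\,2.3^k$, while $P(y=1)\ge P(B_+)$. Every value of $y$ has probability at least $c$, since some root configuration without zeros produces it. After the first step for $R_1$, we therefore have

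$$Q(W_-^l)\ge\tfrac1{15}(1.7/2.3)^k,\qquad Q(W_+^l)\le\tfrac13\,1.7^{-k},\qquad Q(Z)\le\tfrac13\,1.7^{-k}.$$

For $l\ge1$, the event $z=l$ arises only from $W_-^l$, $W_+^l$ and $Z$. At this moment,

$$\rho_l:=\frac{Q(z=l,\ \text{not }W_-^l)}{Q(W_-^l)}\le10\,(2.3/1.7^2)^k\le10\cdot0.8^k .$$

A step for $R_2$ does not change $\rho_l$. It also multiplies every probability by at least $0.04$, so it leaves $Q(y)\ge1/75$ for every $y$. The next step for $R_1$ thus multiplies $\rho_l$ by at most $75$. Since $0.8^{20}<1/75$ and $0.8^{31}<10^{-3}$, after the last sweep

$$\rho_l\le10\cdot75^{N-1}\,0.8^{20N+11}<0.01 .$$

At that time $Q(z=l)=0.32$, so $Q(W_-^l)>0.315$ for $l=1,2,3$. Each root equals $-1$ in two of these three configurations and $1$ in the third. The extracted network is therefore of type $-$. □

The oscillation occurs for an open set of initial root tables. It involves no division by zero, so it does not depend on any convention for empty rows.

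## 3 INCONSISTENT CONSTRAINTS

Theorem 1 already covers constraints that satisfy (1) but conflict with $G_S$. In that case $g>0$. For constraints that conflict with one another, we average their fits, as in EM with missing data [5] and in Vomlel's method for unstructured JPDs [18].

Split $R$ into nonempty groups $R^1,\dots,R^M$, each satisfying (1). If $P_0$ is positive, groups of one constraint always qualify. Fix positive weights $\omega_l$ with sum $1$. In round $t$, run Steps 2.1–2.2 separately for each group to obtain $Q_t^l$, and then apply Step 2.3 to $\sum_l\omega_lQ_t^l$.

**Theorem 3.** *Suppose each group satisfies (1). For some $\delta>0$, each $Q_t^l$ converges at rate $O(t^{-\delta})$ to a JPD $S^l$ satisfying $R^l$. If $\lambda>0$, the CPTs converge at the same rate to some $\theta^*$, and each $S^l$ is the I-projection of $P_{\theta^*}$ on $\mathbf P_{R^l}$.*

**Proof.** Lemma 1(i) applies to each group, because the support of $P_t$ contains that of every $Q_t^l$. Add an isolated node $x_0$ with table $\omega$, and put $\hat Q_t(l,x)=\omega_lQ_t^l(x)$. Let $\hat AS=\hat b$ express the conditions $S(x_0=l,y^j)=\omega_lR_j(y^j)$ for $R_j\in R^l$. Then $\|\hat A\hat Q_t-\hat b\|\le\varepsilon_t$.

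If $\hat AS=\hat A\hat Q_t$, then $S(x_0)=\omega$ and

$$I(S\|\omega\otimes P_{t-1})=\sum_l\omega_lI\big(S(\cdot\mid l)\,\|\,P_{t-1}\big).$$

So $\hat Q_t$ is a fit of $\omega\otimes P_{t-1}$. Rule (2) applied to $\hat Q_t$ keeps the table $\omega$ and gives $\theta_t$ at the other nodes.

Apart from Lemma 1(i), the proofs of the convergence statements in Theorem 1(a)–(c) use only two properties of $A$: it is integral, and every vector in its kernel has coordinate sum zero. Both hold for $\hat A$. Applying those statements to $\hat Q_t$ and conditioning on $x_0=l$ completes the proof. □

These results have limits. The exponent $\delta$ is not explicit. We do not claim C3, nor that $g=0$ whenever a solution exists. We also leave open whether rows with $S^*(r)=0$ always converge when $\lambda=0$, and whether E-IPFP can oscillate on consistent constraints from a strictly positive BN.
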